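# When is the Fuchs condition necessary for exact recovery by ℓ₁ minimization?

Claude

*Autonomous unpublished manuscript*

**Abstract**

The Fuchs condition, also called the irrepresentable condition, is an explicit test certifying that a vector is recovered by ℓ₁ minimization. Dossal showed that, for a generic matrix, the recovered vectors form the closure of the set of vectors passing the test. We ask for which matrices this set is already closed, so that the test is never wrong. They turn out to be the matrices whose Lasso paths are all monotone.

Our main result is that such a matrix cannot be both incoherent and compressive. If it has $n$ rows, $p$ unit columns and coherence $\mu=o(1/\log p)$, then $p-n\le(1+o(1))\mu p$, and the constant 1 is optimal. For matrices of bounded norm, $p-n=O(\mu p)$ holds without any restriction on $\mu$. In the other direction, we construct in every dimension examples whose columns are arbitrarily dense in the sphere.

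**Keywords:** ℓ₁ minimization, identifiable vectors, irrepresentable condition, coherence, well-centered triangulations.

## 1 Introduction

### 1.1 Sparse recovery

Let $A$ be an $n\times p$ matrix with columns $(a_i)_{i\le p}$, where $p>n$. A vector $x_0$ is *identifiable* if, for $y=Ax_0$, it is the only solution of
$$\min_x\|x\|_1\quad\text{subject to}\quad Ax=y.\tag{$\mathrm P_1(y)$}$$
Let $I$ be the support of $x_0$ and $\bar x_0$ its restriction to $I$. When the submatrix $A_I$ is injective, set
$$d_0=A_I(A_I^tA_I)^{-1}\operatorname{sign}(\bar x_0),\qquad F(x_0)=\max_{j\notin I}|\langle a_j,d_0\rangle|.$$
Let $\mathcal F$ be the set of vectors for which $A_I$ is injective and $F(x_0)<1$, the zero vector included. Let $\mathcal K$ be the closure of $\mathcal F$.

**Notations.** A *signed column* is a vector $b=\pm a_i$. The *pattern* of $x$ is the set $\sigma=\{\operatorname{sign}(x(i))\,a_i:x(i)\ne0\}$. Membership in $\mathcal F$ or $\mathcal K$ depends only on the pattern, so we also write $\sigma\in\mathcal F$ and $\sigma\in\mathcal K$. The patterns of $\mathcal K$ are exactly the subsets of the patterns of $\mathcal F$.

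For a linearly independent set $\sigma$, let $B_\sigma$ be the matrix whose columns are its elements, and put
$$\lambda(\sigma)=(B_\sigma^tB_\sigma)^{-1}\mathbf 1,\qquad d_\sigma=B_\sigma\lambda(\sigma).$$
Thus $d_\sigma=d_0$ when $\sigma$ is the pattern of $x_0$. We write $G_T=A_T^tA_T$, and $\|A\|$ is the spectral norm. When the columns have unit norm, $\mu=\max_{i\ne j}|\langle a_i,a_j\rangle|$ is the coherence.

### 1.2 State of affairs

#### 1.2.1 The set $\mathcal F$ and its closure

Fuchs [6] proved that the vectors of $\mathcal F$ are identifiable. Dossal [3] introduced the generic condition (UC), which requires $|\langle a_j,d_0\rangle|\ne1$ whenever $A_I$ is injective and $j\notin I$. We use the following results of [3].

* Every vector of $\mathcal K$ is identifiable. Under (UC), the problem $\mathrm P_1(y)$ has a unique solution $\varphi(y)$ for each $y\in\operatorname{Im}(A)$, and $\varphi(y)\in\mathcal K$.
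* Under (UC), the Lasso functional $\frac12\|y-Ax\|_2^2+\gamma\|x\|_1$ has a unique minimizer $x(\gamma)$ for each $\gamma>0$, and $x(\gamma)\in\mathcal K$. The path $x(\gamma)$ is continuous and consists of finitely many affine pieces, inside each of which the pattern is constant. For $y\in\operatorname{Im}(A)$ it tends to $\varphi(y)$ as $\gamma\to0$.

The optimality conditions of the Lasso read
$$\langle b,y-Ax(\gamma)\rangle\le\gamma\ \text{ for all signed columns } b,\ \text{ with equality on the pattern of }x(\gamma).\tag{1}$$

#### 1.2.2 The gap between the two sets

For Gaussian matrices with $p$ proportional to $n$, the two sets are far apart. Typical vectors leave $\mathcal F$ at a sparsity close to $n/(2\log p)$ [4, 17], whereas they stay in $\mathcal K$ up to a sparsity proportional to $n$ [2]. The gap is observed numerically in [3, 13], and small examples separating the two conditions appear in [11].

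On the other hand, Dossal notes that $\mathcal F=\mathcal K$ for unit columns in the plane, however many there are [3, Section 2.1]. Redundancy alone therefore does not create a gap, and one may hope to close the gap in high dimension by designing the matrix.

### 1.3 Contributions

**Definition 1** *The matrix $A$ is* centered *if $\mathcal F=\mathcal K$.*

The name is explained in Section 2. We first give several forms of this property.

**Theorem 1** *If $A$ satisfies* (UC)*, the following are equivalent.*

(a) *$A$ is centered.*

(b) *For every $\sigma\in\mathcal K$, all entries of $\lambda(\sigma)$ are positive.*

(c) *For every $y$ and every $i$, the function $\gamma\mapsto|x(\gamma)(i)|$ is non-increasing.*

(d) *For every non-zero $y\in\operatorname{Im}(A)$, each signed column $b$ maximizing $\langle b,y\rangle$ belongs to the pattern of $\varphi(y)$.*

The main result is stated in terms of
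$$\kappa=\max\Big(1,\ \max_{x\in\mathcal K}F(x)\Big).$$
This number measures how badly the test can fail on an identifiable vector. It equals 1 for a centered matrix. Condition (UC) is not needed here, and nothing is assumed about $\|A\|$.

**Theorem 2** *Let $A$ have unit columns, and let $\xi_1,\dots,\xi_p$ be the eigenvalues of $A^tA$. If $\kappa\mu\log p\le200^{-2}$, then*
$$p-n\ \le\ \sum_{k=1}^p\frac{(\xi_k-1)^2}{\xi_k+1}\ \le\ \Big(1+200\sqrt{\kappa\mu\log p}\Big)\,\kappa\mu\,p.\tag{2}$$

In particular, $\kappa\ge c/(\mu\log p)$ whenever $p\ge2n$, with $c=200^{-2}$. For centered matrices the bound is asymptotically attained.

**Corollary 1** *Let $\mu^*(n,p)$ be the infimum of the coherence over centered $n\times p$ matrices with unit columns. If $p\to\infty$ and $1\le p-n=o(p/\log p)$, then*
$$\mu^*(n,p)=(1+o(1))\,\frac{p-n}{p}.$$

By comparison, the Welch bound for arbitrary matrices [18] is about $\sqrt{p-n}/p$ in this range.

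The restriction on $\mu\log p$ can be traded for a dependence on the norm.

**Theorem 3** *If $A$ has unit columns, satisfies* (UC) *and is centered, then*
$$p-n\le4\|A\|^4\mu\,p.$$
*If moreover $A$ is a tight frame, then $\mu\ge n(p-n)/(2p^2)$.*

For instance, such a tight frame with $p=2n$ has coherence at least $1/8$ in every dimension. Finally, Theorem 4 in Section 2 shows that no bound on $p$ survives without incoherence.

### 1.4 Relation to prior work

The results of [2, 4, 17] separate $\mathcal F$ from $\mathcal K$ for a random ensemble. Theorems 2 and 3 apply to every incoherent matrix, and Corollary 1 locates the redundancy at which the separation becomes unavoidable.

The closest earlier notion is the *positive cone condition* of Efron et al. [5], see also [8]. It requires $\lambda(\sigma)>0$ for all patterns and yields monotone paths, but it presupposes independent columns, hence $p\le n$. Theorem 1 adapts that argument to the underdetermined case and links it to identifiability.

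Property (b) also has geometric names. It defines *perfectly centered* polytopes [7] and *well-centered* triangulations [16]. We do not know of an earlier bound of the type (2) for these objects.

Three ideas are borrowed. Testing the Fuchs condition on random signs, by a conditioning estimate followed by Hoeffding's inequality, is due to Tropp [14] and Candès and Plan [1]. The sparsification in (9) is Maurey's argument [10]. Section 2.3 uses the circumcentric subdivision [9] and a spherical form of Rajan's remark that well-centered triangulations are Delaunay [12]. The new step is an induction in which the bound on $F$ over $\mathcal K$ replaces the assumption on $\|A\|$ made in [1, 14].

Some normalization is needed in Theorems 2 and 3: appending any columns of ℓ₁ norm less than 1 to the identity gives a centered matrix. For unit columns, we do not know whether $p-n=O(\mu p)$ holds when $\mu\log p$ and $\|A\|$ are both unbounded. The constants in Theorem 2 are not optimized, and its content is asymptotic.

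## 2 Geometric insight

In this section the columns have unit norm. The direction of $d_\sigma$ is then the circumcenter of the spherical simplex with vertex set $\sigma$. When $A$ has rank $n$ and satisfies (UC), the patterns of $\mathcal K$ form the Delaunay triangulation of the signed columns. By Theorem 1(b), the matrix is centered exactly when every simplex of this triangulation contains its circumcenter in its relative interior.

**Theorem 4** *For every $n\ge2$ and $\delta>0$, there is a centered matrix with $n$ rows and unit columns, satisfying* (UC)*, such that every unit vector makes an angle less than $\delta$ with some signed column.*

### 2.1 Examples in two and three dimensions

The circumcenter of an arc is its midpoint, which explains why the planar case is always centered. For $n=3$, the matrix is centered if and only if all triangular faces of the polytope $\operatorname{conv}(\pm a_i)$ are acute.

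### 2.2 Example with small coherence

Let $D\ge3$ be odd. Take as columns the $D$ vertices of a regular simplex inscribed in the unit sphere of $\mathbb R^{D-1}$. Their sum is zero, any $D-1$ of them are independent, and $\mu=1/(D-1)$.

Consider a pattern $\sigma$ with $k_+$ positive signs and $k_-$ negative signs, where $k_++k_-<D$. The numbers $\langle a_j,d_\sigma\rangle$ sum to zero, and by symmetry they coincide on the inactive columns. Hence
$$F=\frac{|k_+-k_-|}{D-k_+-k_-}.$$
The patterns of $\mathcal F$ are therefore those with $\max(k_+,k_-)<D/2$. This property passes to subsets, so the matrix is centered. The value $F=1$ would require $\max(k_+,k_-)=D/2$, so (UC) holds as well.

Both properties are preserved by orthogonal direct sums. Let $m=p-n$, assume $p>3m$, and let $D$ be the largest odd integer not exceeding $p/m$. The direct sum of $m$ such simplices and $p-mD$ orthonormal columns has size $n\times p$. This proves
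$$\mu^*(n,p)\le\frac1{D-1}\le\frac{m}{p-3m}.\tag{3}$$

### 2.3 Example with dense columns

A *centered fan* is a complete simplicial fan in $\mathbb R^n$, symmetric about the origin and with unit generators, such that $\lambda(\sigma)>0$ for each cone. Here a cone is identified with its set $\sigma$ of generators. The coordinate orthants form a centered fan. The next lemma is proved in Appendix A.

**Lemma 1** *Let $n\ge2$. After an arbitrarily small perturbation, the generators of a centered fan are the signed columns of a centered matrix with unit columns satisfying* (UC)*.*

It remains to refine a centered fan $\Sigma$. Let $M(\Sigma)$ be the largest value of $\|d_\tau\|_2^2-1$ over its maximal cones $\tau$.

**Lemma 2** *Every centered fan $\Sigma$ has a centered subdivision $\Sigma'$ with $M(\Sigma')\le M(\Sigma)/4$.*

*Proof.* For each non-zero cone $\sigma$, the vector $u_\sigma=d_\sigma/\|d_\sigma\|_2$ lies in its relative interior. The sets $\{u_{\sigma_1},\dots,u_{\sigma_r}\}$ associated with chains $\sigma_1\subsetneq\dots\subsetneq\sigma_r$ therefore generate a barycentric subdivision $\Sigma'$. It is complete, simplicial and symmetric.

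Fix a chain and write $u_k=u_{\sigma_k}$. The vector $d_{\sigma_{k+1}}-d_{\sigma_k}$ is non-zero and orthogonal to the span of $\sigma_k$. Hence $\rho_k=\|d_{\sigma_k}\|_2/\|d_{\sigma_{k+1}}\|_2$ belongs to $(0,1)$. Moreover the vectors $u_1$ and $u_{k+1}-\rho_ku_k$, for $1\le k<r$, are pairwise orthogonal, with squared norms $1$ and $1-\rho_k^2$.

The vector $d$ of their span satisfying $\langle d,u_k\rangle=1$ for all $k$ is thus
$$d=u_1+\sum_{k=1}^{r-1}\frac{u_{k+1}-\rho_ku_k}{1+\rho_k}.$$
With the convention $\rho_0=\rho_r=0$, the coefficient of $u_k$ is
$$\frac1{1+\rho_{k-1}}-\frac{\rho_k}{1+\rho_k}>\frac12-\frac12=0.$$
So $\Sigma'$ is centered.

For a maximal chain ending at $\tau$ we have $\|d_{\sigma_1}\|_2=1$. Since $\frac{1-\rho}{1+\rho}\le\frac12\log\frac1\rho$,
$$\|d\|_2^2-1=\sum_{k=1}^{n-1}\frac{1-\rho_k}{1+\rho_k}\le\frac12\log\|d_\tau\|_2\le\frac{\|d_\tau\|_2^2-1}4.\qquad\blacksquare$$

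*Proof of Theorem 4.* Starting from the coordinate fan, $k$ subdivisions give a centered fan with $M\le(n-1)4^{-k}$. Any unit vector can be written $y=\sum_{b\in\tau}x_bb$, with $\tau$ a maximal cone and $x_b\ge0$. Since $\sum_bx_b=\langle y,d_\tau\rangle\le\sqrt{1+M}$,
$$1=\sum_{b\in\tau}x_b\langle y,b\rangle\le\sqrt{1+M}\,\max_{b\in\tau}\langle y,b\rangle.$$
Take $k$ large and apply Lemma 1. ∎

Curvature is essential here. In flat space the same subdivision produces right-angled simplices, whose circumcenters lie on their boundaries.

## 3 A bound on the redundancy of centered matrices

### 3.1 Strategy of proof

Theorem 2 rests on a measure of how well a column is predicted by other columns. For $j\notin T$, put $c_j=A_T^ta_j$ and
$$r_j(T)=\max_{w\in\mathbb R^T}\Big(2\langle a_j,A_Tw\rangle-\|A_Tw\|_2^2-\|w\|_2^2\Big)=c_j^t(\mathrm{Id}+G_T)^{-1}c_j.\tag{4}$$
We bound these numbers by induction on $|T|$, in two steps.

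1. If they are small, a random sign vector supported on almost all of $T$ belongs to $\mathcal F$.
2. Such a vector agrees with any *prescribed* sign vector on a random set of density almost $1/2$. The prescribed signs, restricted to this set, then belong to $\mathcal K$. Prescribing signs adapted to $a_j$ shows that $r_j(T)$ is at most about $\kappa\mu$.

The second step returns a better bound than the first one needs, so the induction continues up to the whole matrix. The density $1/2$ is what produces the sharp constant.

### 3.2 Proof of Theorem 1

Let $\sigma$ be independent, let $b\in\sigma$, and let $b^\perp$ be the component of $b$ orthogonal to $\sigma\setminus b$. The difference $d_\sigma-d_{\sigma\setminus b}$ lies in the span of $\sigma$ and is orthogonal to $\sigma\setminus b$, so it equals $\lambda_b(\sigma)b^\perp$. Taking the scalar product with $b$ gives
$$\lambda_b(\sigma)\,\|b^\perp\|_2^2=1-\langle b,d_{\sigma\setminus b}\rangle.\tag{5}$$

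**(a) implies (b).** If $\sigma\in\mathcal K$, then $\sigma\setminus b\in\mathcal K=\mathcal F$. The right side of (5) is therefore positive.

**(b) implies (c).** Consider a piece of the path with pattern $\sigma\in\mathcal K$. By (1), the magnitudes of the non-zero entries are
$$(B_\sigma^tB_\sigma)^{-1}B_\sigma^ty-\gamma\lambda(\sigma).\tag{6}$$
They decrease with $\gamma$, and (c) follows by continuity.

**(c) implies (a).** Let $x_0\in\mathcal K$ have pattern $\sigma$, and let $y=Ax_0$. Since $x(\gamma)\to x_0$, monotonicity forces $x(\gamma)$ to have pattern $\sigma$ for small $\gamma$. By (6), $y-Ax(\gamma)=\gamma d_\sigma$. Then (1) gives $F(x_0)\le1$, and (UC) makes the inequality strict.

**(a) implies (d).** Let $\gamma_0=\max_b\langle b,y\rangle>0$. The path vanishes exactly for $\gamma\ge\gamma_0$. On the first piece below $\gamma_0$, with pattern $\sigma$, formula (6) gives $Ax(\gamma)=(\gamma_0-\gamma)d_\sigma$.

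For a maximizer $b$, condition (1) becomes $\langle b,d_\sigma\rangle\ge1$. As $\sigma\in\mathcal F$, this forces $b\in\sigma$. By (c), which follows from (a), $b$ stays in the pattern down to $\gamma=0$.

**(d) implies (a).** We show that each $\sigma\in\mathcal K$ lies in $\mathcal F$, by induction on $|\sigma|$. Suppose $\sigma\neq\emptyset$ and all its proper subsets lie in $\mathcal F$. Then $\lambda(\sigma)>0$ by (5), so $\varphi(d_\sigma)$ has pattern $\sigma$. By (d), every maximizer of $\langle b,d_\sigma\rangle$ belongs to $\sigma$, where the value is 1. All other signed columns give a smaller value, that is, $\sigma\in\mathcal F$. ∎

### 3.3 Proof of Theorem 2

By (4), $r_j(T)$ lies in $[0,1]$ and is non-decreasing in $T$. Put
$$H(\xi)=\frac{(\xi-1)^2}{\xi+1}=\xi-3+\frac4{1+\xi}.$$

**Lemma 3** *For $i\in T$,*
$$H(G_T)_{ii}=\frac{2\,r_i(T\setminus i)}{2-r_i(T\setminus i)}.\tag{7}$$
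*For distinct $i,j\notin T$,*
$$r_j(T\cup i)\le r_j(T)+\Big(\mu+\sqrt{r_i(T)\,r_j(T)}\Big)^2.\tag{8}$$

*Proof.* The diagonal entries of $\mathrm{Id}+G_T$ equal 2. By the Schur complement formula, the $i$-th diagonal entry of its inverse is $1/(2-r_i(T\setminus i))$, which gives (7). Block inversion also gives
$$r_j(T\cup i)=r_j(T)+\frac{\big(\langle a_i,a_j\rangle-c_i^t(\mathrm{Id}+G_T)^{-1}c_j\big)^2}{2-r_i(T)}.$$
The denominator is at least 1, and the Cauchy–Schwarz inequality yields (8). ∎

The next lemma is the first step of the induction. It is proved in Appendix B.

**Lemma 4** *Let $\eta>0$ and $0<\varepsilon<1$, and suppose that $r_l(T\setminus l)\le\eta$ for every $l\le p$. Let $x$ be supported in $T$, with independent entries equal to $0$ with probability $\varepsilon$ and to each of $\pm1$ with probability $(1-\varepsilon)/2$. Then*
$$\mathbb P(x\notin\mathcal F)\le3p\exp\Big(-\frac{\varepsilon^2}{96\eta}\Big).$$

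From now on, set $\nu=\kappa\mu$ and $\varepsilon=40\sqrt{\nu\log p}$. The hypothesis of Theorem 2 says that $\varepsilon\le1/5$. We also have $\nu\le\varepsilon^2/1000$. Since $A^tA$ is singular, Gershgorin's theorem gives $\mu\ge1/p$, and therefore $\varepsilon\nu\ge3p^{-3}$.

**Proposition 1** *Under the hypothesis of Theorem 2, $r_j(T)\le(1+4\varepsilon)\nu$ for every $T$ and every $j\notin T$.*

*Proof.* The claim is trivial for $T=\emptyset$. Let $T\ne\emptyset$ and $j\notin T$, and assume the claim for all smaller sets.

*Random signs.* For $l\in T$, the induction hypothesis gives $r_l(T\setminus l)\le2\nu$. For $l\notin T$, we remove one element from $T$ and use (8) to get $r_l(T)\le2\nu+9\nu^2\le3\nu$. Lemma 4 thus applies with $\eta=3\nu$, and its random vector $x$ satisfies
$$\mathbb P(x\notin\mathcal F)\le3p\cdot p^{-1600/288}\le3p^{-4}.$$

*Prescribed signs.* Let $J\subset T$ contain each index independently with probability $q=(1-\varepsilon)/2$. Fix $s\in\{-1,1\}^T$. The set $\{i\in T:x(i)=s(i)\}$ has the same law as $J$, and the restriction of $s$ to this set is a restriction of $x$. Every restriction of a vector of $\mathcal F$ lies in $\mathcal K$. Consequently
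$$\mathbb P(s\mathbf 1_J\notin\mathcal K)\le3p^{-4}\quad\text{for each fixed }s.$$

The vector $c_j/\mu$ belongs to $[-1,1]^T$. By Carathéodory's theorem it is a convex combination $\sum_k\theta_ks_k$ of at most $|T|+1\le p$ sign vectors, which do not depend on $J$. With probability at least $1-3p^{-3}$, all the vectors $s_k\mathbf 1_J$ belong to $\mathcal K$.

On this event $A_J$ is injective. Denoting by $P_J$ the orthogonal projector onto its range, and using that $j$ is inactive, we obtain
$$\|P_Ja_j\|_2^2=\big\langle a_j,A_JG_J^{-1}A_J^ta_j\big\rangle=\mu\sum_k\theta_k\big\langle a_j,A_JG_J^{-1}(s_k)_J\big\rangle\le\mu\sum_k\theta_kF(s_k\mathbf 1_J)\le\nu.$$
Outside this event $\|P_Ja_j\|_2^2\le1$. Hence
$$\mathbb E\|P_Ja_j\|_2^2\le\nu+3p^{-3}\le(1+\varepsilon)\nu.$$

*Back to $r_j(T)$.* Let $w$ attain the maximum in (4). Put
$$\alpha=\frac{1-q}q=\frac{1+\varepsilon}{1-\varepsilon},\qquad z=\frac1{\alpha q}\sum_{i\in J}w(i)\,a_i.$$
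The columns have unit norm, so $\mathbb Ez=A_Tw/\alpha$ and $\mathbb E\|z-\mathbb Ez\|_2^2=\|w\|_2^2/\alpha$. Since $z$ lies in the range of $P_J$ and $\alpha\ge1$,
$$\mathbb E\|P_Ja_j\|_2^2\ge\mathbb E\big(2\langle a_j,z\rangle-\|z\|_2^2\big)=\frac{2\langle a_j,A_Tw\rangle-\|w\|_2^2}{\alpha}-\frac{\|A_Tw\|_2^2}{\alpha^2}\ge\frac{r_j(T)}\alpha.\tag{9}$$
As $\varepsilon\le1/5$, we conclude that
$$r_j(T)\le\frac{(1+\varepsilon)^2}{1-\varepsilon}\,\nu\le(1+4\varepsilon)\nu.\qquad\blacksquare$$

To finish the proof of Theorem 2, sum (7) over $T=\{1,\dots,p\}$. Proposition 1 gives
$$\sum_{k=1}^pH(\xi_k)=\operatorname{tr}H(A^tA)\le\frac{(1+4\varepsilon)\nu}{1-\nu}\,p\le(1+5\varepsilon)\nu\,p.$$
This is the second inequality of (2). The first holds because $H\ge0$, $H(0)=1$, and at least $p-n$ eigenvalues vanish. ∎

*Proof of Corollary 1.* The upper bound is (3). It also shows that the infimum may be restricted to matrices with $\mu\log p=o(1)$. For these, Theorem 2 with $\kappa=1$ gives the lower bound. ∎

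### 3.4 Proof of Theorem 3

The proof uses the fact that, for a centered matrix, each column is far from the cones of $\mathcal K$ that do not involve it.

**Lemma 5** *Under the hypotheses of Theorem 3, let $\sigma\in\mathcal K$ contain neither $a_j$ nor $-a_j$. Then $|\langle a_j,y\rangle|\le\sqrt\mu\,\|y\|_2$ for every non-negative combination $y$ of the elements of $\sigma$.*

*Proof.* Let $b=\pm a_j$, and let $y^*$ be the projection of $b$ onto the closed cone generated by $\sigma$. On this cone $\langle b,y\rangle\le\langle y^*,y\rangle$, so it suffices to prove that $\|y^*\|_2^2\le\mu$.

Assume $y^*\ne0$. It is a positive combination of some subset $\sigma'\subset\sigma$. Since $\sigma'\in\mathcal K$, this subset is the pattern of $\varphi(y^*)$. Optimality of the projection gives $\langle b',y^*\rangle=\langle b',b\rangle\le\mu$ for all $b'\in\sigma'$. By Theorem 1(d), the largest correlation of $y^*$ with a signed column is attained in $\sigma'$. Hence $\|y^*\|_2^2=\langle b,y^*\rangle\le\mu$. ∎

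Replacing $\mathbb R^n$ by $\operatorname{Im}(A)$, we may assume that $A$ has rank $n$. Put $\Lambda=\|A\|^2\ge1$ and $m=p-n$. For a generic $y$, the vector $\varphi(y)$ has a pattern $\tau\in\mathcal K$ with $n$ elements. Let $I$ be its support.

Fix $j$ and consider $y=\sum_b\langle b,a_j\rangle_+\,b$, where $b$ runs over $\tau\setminus\{\pm a_j\}$. Then $\langle a_j,y\rangle=\sum_b\langle b,a_j\rangle_+^2$ and $\|y\|_2^2\le\Lambda\langle a_j,y\rangle$. Lemma 5 therefore gives $\sum_b\langle b,a_j\rangle_+^2\le\mu\Lambda$, and the same holds for the negative parts. Summing over $j$,
$$X+Y\le2\mu\Lambda p,\qquad X=\sum_{i\in I,\ j\notin I}\langle a_i,a_j\rangle^2,\qquad Y=\sum_{i,j\in I,\ i\ne j}\langle a_i,a_j\rangle^2.\tag{10}$$

Let $S=A_IA_I^t$ and $S'=AA^t-S$. Since $A_I$ is square, $\|\mathrm{Id}-S\|_{\mathrm{HS}}^2=Y$. Moreover $\operatorname{tr}S'=m$, $\operatorname{tr}(S'S)=X$ and $\|S'\|_{\mathrm{HS}}^2\le\Lambda m$. Thus
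$$m=\operatorname{tr}(S'S)+\operatorname{tr}\big(S'(\mathrm{Id}-S)\big)\le X+\sqrt{\Lambda mY}\le X+\frac m2+\frac{\Lambda Y}2.$$
It follows that $m\le2\Lambda(X+Y)\le4\Lambda^2\mu p$.

For a tight frame, $\Lambda=p/n$ and $X+Y=n(\Lambda-1)=p-n$. Then (10) gives the second assertion. ∎

## Appendix A - Proof of Lemma 1

Let $A$ be a matrix whose signed columns are the generators of a centered fan. Let $\psi$ be the continuous function equal to $\langle d_\tau,\cdot\rangle$ on each maximal cone $\tau$. It takes the value 1 at every generator.

Suppose that two maximal cones $\tau$ and $\tau'$ share a wall. Then $d_{\tau'}-d_\tau$ is orthogonal to the wall. Each of $d_\tau$ and $d_{\tau'}$ is interior to its own cone, so this difference is non-zero and points towards $\tau'$. The slope of $\psi$ along a line therefore increases strictly at each transversal crossing of a wall.

Let $b\notin\tau$ be a generator, and consider the segment from a generic interior point of the cone $\tau$ to $b$. Except at $b$, it avoids the cones of codimension two. It crosses walls transversally, and it crosses at least one. Hence $\langle d_\tau,b\rangle<\psi(b)=1$, and so $\tau\in\mathcal F$.

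Every cone of the fan is thus a pattern of $\mathcal K$. There are no other patterns in $\mathcal K$, because the cones cover $\mathbb R^n$ and two identifiable vectors with the same image are equal.

The same inequalities show that the fan is the face fan of the simplicial polytope $\operatorname{conv}(\pm a_i)$. Its combinatorial type and the inequalities $\lambda(\sigma)>0$ persist when the columns move slightly on the sphere. The perturbed fan is therefore centered, and the argument above applies to it.

Almost every such perturbation satisfies (UC), because each equation $|\langle a_j,d_0\rangle|=1$ confines $a_j$ to a null subset of the sphere. Theorem 1(b) then shows that the perturbed matrix is centered. ∎

## Appendix B - Proof of Lemma 4

We use the following case of the matrix Chernoff inequality [15, Theorem 1.1]. Let $X_i$ be independent positive semidefinite matrices of size $k$, with $\|X_i\|\le R$ and $\sum_i\mathbb EX_i=\varepsilon\,\mathrm{Id}$. Then the smallest eigenvalue of $\sum_iX_i$ exceeds $\varepsilon/2$, except with probability at most $k\exp(-\varepsilon/(8R))$.

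Let $\Pi$ be the spectral projector of $G_T$ associated with the eigenvalues below $1/2$. Since $H\ge1/6$ on $[0,1/2]$,
$$G_T\succeq\tfrac12(\mathrm{Id}-\Pi)\qquad\text{and}\qquad\Pi\preceq6H(G_T).$$
By (7), the columns $\pi_i$ of $\Pi$ satisfy $\|\pi_i\|_2^2=\Pi_{ii}\le12\eta$. They also satisfy $\sum_{i\in T}\pi_i\pi_i^t=\Pi$.

Let $I$ be the support of $x$. Apply the Chernoff inequality on the range of $\Pi$ to the matrices $X_i=\mathbf 1_{i\notin I}\,\pi_i\pi_i^t$, $i\in T$. Except with probability at most $p\exp(-\varepsilon/(96\eta))$,
$$\sum_{i\in I}\pi_i\pi_i^t\preceq(1-\varepsilon/2)\,\Pi.$$
This is trivially true if $\Pi=0$. The principal submatrix $\Pi_{II}$ is the Gram matrix of $(\pi_i)_{i\in I}$, so its norm is then at most $1-\varepsilon/2$. Consequently $G_I\succeq\frac\varepsilon4\mathrm{Id}$.

Fix such a support $I$ and an index $l\notin I$, and set $v=G_I^{-1}A_I^ta_l$. We have $(1+\xi)/\xi^2\le20/\varepsilon^2$ for $\xi\ge\varepsilon/4$. Since $I\subset T\setminus l$,
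$$\|v\|_2^2\le\frac{20}{\varepsilon^2}\,r_l(I)\le\frac{20\eta}{\varepsilon^2}.$$
Given $I$, the entries of $\bar x$ are independent uniform signs, and $\langle a_l,A_IG_I^{-1}\bar x\rangle=\langle v,\bar x\rangle$. Hoeffding's inequality gives
$$\mathbb P\big(|\langle v,\bar x\rangle|\ge1\ \big|\ I\big)\le2\exp\Big(-\frac{\varepsilon^2}{40\eta}\Big).$$
A union bound over $l$, added to the probability of the exceptional supports, proves the lemma. ∎
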